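# Pure Exploration with Arbitrary Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic sample complexity of fixed-confidence pure exploration in exponential-family bandits, with no regularity assumption on the models or on their correct answers. The complexity is governed by a new characteristic time $\bar T(\mu)$. It equals the usual max-min time when the sets of correct answers are compact, and can be strictly smaller otherwise. We give one $\delta$-correct algorithm with expected stopping time at most $\bar T(\mu)\log(1/\delta)+O(\sqrt{\log(1/\delta)})$ at every instance. A variant has remainder $O(\log^{2/3}(1/\delta))$ uniformly over compact sets of instances of finite complexity. Neither exponent can be lowered.

## 1 INTRODUCTION

In *pure exploration*, a learner samples $K$ distributions with unknown means $\mu$ until it can answer a question about them. The acceptable answers form a subset $\mathcal X^\star(\mu)$ of an answer space $\mathcal X$. The learner may be wrong with probability at most $\delta$, and its cost is the expected number of samples. We write $L=\log(1/\delta)$ throughout.

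For best-arm identification, Garivier and Kaufmann (2016) showed that the optimal cost is $(T^*(\mu)+o(1))L$, where $1/T^*(\mu)$ is the value of a max-min game. Degenne and Koolen (2019) extended this to any finite answer space. When several answers are correct, a mixture of optimal allocations can be suboptimal, so their algorithm commits to one answer.

Poiani, Bernasconi and Celli (2026a), the closest work to ours, treat infinite answer spaces. They prove the same asymptotics (their Theorems 2 and 3) for *regular* problems with sub-Gaussian arms and bounded means. Regularity consists of three assumptions:

1. $\mathcal X\subset\mathbb R^p$ and all the sets $\mathcal X^\star(\mu)$ are compact.
2. Every instance is identifiable.
3. The divergence to the models that refute an answer is uniformly continuous in that answer.

They ask whether other problems are learnable, and whether the third assumption is necessary. The question matters even for basic tasks: as we show in Section 3.1, the third assumption fails for estimating a mean in $[0,1]$.

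### 1.1 Contributions

We remove all of these assumptions, and we replace the $o(L)$ remainder of the upper bound by one of optimal order.

**(i) The exact complexity of every problem.** We define a time $\bar T(\mu)\le T^*(\mu)$ and show that no algorithm beats it (Theorem 1). The two times agree when the sets $\mathcal X^\star(\lambda)$ are compact, so the continuity assumption is unnecessary. In general $T^*$ is the wrong constant: it can be infinite while $\bar T$ is finite. We also characterize learnability (Proposition 2).

**(ii) A square-root remainder.** The Sticky-Support algorithm uses at most $\bar T(\mu)L+O(\sqrt L)$ samples in expectation (Theorem 2). It commits to a *set of arms*, and there are finitely many such sets whatever $\mathcal X$ is. For finite-answer problems, regression and zero-sum equilibria, it is within $O(\sqrt L)$ of every $\delta$-correct algorithm.

**(iii) Sharp exponents.** The best general remainder has order $L^{1/2}$ at a fixed instance and order $L^{2/3}$ locally uniformly (Theorems 2 and 3). First-order optimality is also attained by a sampling rule that does not know $\delta$ (Theorem 4).

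**Additional Related Works.** Poiani et al. (2026b) give finite-confidence bounds for Track-and-Stop and its sticky version, for finitely many answers and bounded means. Their remainder for Track-and-Stop has order $L^{3/4}$ up to logarithms. For single-answer problems, Degenne, Koolen and Ménard (2019) obtain order $\sqrt L$ up to logarithms. Das, Azize and Basu (2026) study an infinite-answer problem with vector feedback and are optimal up to a discretization error.

We borrow several ideas. Pilot samples in sequential design go back to Kiefer and Sacks (1963). Changing measure on a well-chosen event follows Garivier and Kaufmann (2021) and Degenne and Koolen (2019). Our quantity $1-\operatorname{risk}(A)$ is the maximin volume of Hanneke and Yang (2023) and Hanneke and Wang (2025). Its reciprocal is the fractional covering number of Chen et al. (2024). Those works use it for minimax learnability of a whole model class.

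## 2 PRELIMINARIES

**Mathematical Background.** Let $\Delta_K$ be the probability simplex on $[K]$, and let $\Delta_S$ be its face of vectors supported in $S\subseteq[K]$. For $n\in\mathbb R_+^K$ put $|n|=\sum_k n_k$. We write $\mathbf 1$ for the all-ones vector and $\|y\|_S=\max_{k\in S}|y_k|$. Asymptotic notation refers to $\delta\to0$. Its constants may depend on the problem and, unless stated otherwise, on $\mu$.

**Learning Model.** The arms belong to a nondegenerate one-parameter canonical exponential family whose means range over an open interval $\Theta$. We write $\phi(u)$ for the natural parameter at mean $u$, and $d(u,v)$ for the KL divergence. A *problem* consists of a set $\mathcal M\subseteq\Theta^K$, a nonempty measurable space $\mathcal X$, and a measurable set $\mathcal X^\star(\lambda)\subseteq\mathcal X$ for each $\lambda\in\mathcal M$. Nothing else is assumed.

An algorithm, possibly randomized, pulls arms sequentially, stops at a time $\tau$, and outputs $\hat x\in\mathcal X$. It is *$\delta$-correct* if $\mathbb P_\lambda(\tau<\infty,\ \hat x\notin\mathcal X^\star(\lambda))\le\delta$ for all $\lambda\in\mathcal M$. After $t$ pulls, $N(t)$ is the vector of counts and $\hat\mu(t)$ is the vector of empirical means.

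**Alternative Models and Divergences.** Let $\neg x=\{\lambda\in\mathcal M:x\notin\mathcal X^\star(\lambda)\}$. With $\inf\emptyset=\infty$, define
$$D(\mu,n,\Lambda)=\inf_{\lambda\in\Lambda}\sum_k n_k\,d(\mu_k,\lambda_k),\qquad \frac1{T^*(\mu)}=\sup_{x\in\mathcal X}\ \sup_{\omega\in\Delta_K}D(\mu,\omega,\neg x).$$
For $\mu\in\mathcal M$, wrong answers contribute zero to the supremum. Hence this is the $T^*$ of Poiani et al. (2026a).

## 3 LOWER BOUND

### 3.1 Beyond Regular Problems

For a probability measure $\pi$ on $\mathcal X$, let $\operatorname{err}(\pi,\lambda)=\pi(\mathcal X\setminus\mathcal X^\star(\lambda))$.

**Definition 1 (Free sets).** For $A\subseteq\mathcal M$, let $\operatorname{risk}(A)=\inf_\pi\sup_{\lambda\in A}\operatorname{err}(\pi,\lambda)$, with $\operatorname{risk}(\emptyset)=0$. The set $A$ is *free* if $\operatorname{risk}(A)=0$. For $\mu\in\Theta^K$, put
$$F_0(\mu,n)=\sup_{A\text{ free}}D(\mu,n,\mathcal M\setminus A),\qquad \bar D(\mu)=\sup_{\omega\in\Delta_K}F_0(\mu,\omega),\qquad \bar T(\mu)=\frac1{\bar D(\mu)}.$$

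A learner who knows that $\mu$ lies in a given free set needs no more samples, at any confidence level.

**Proposition 1.** *Let $\mu\in\mathcal M$.*

1. *$\bar T(\mu)\le T^*(\mu)$.*
2. *Suppose $\mathcal X$ is a metric space with its Borel sets and every $\mathcal X^\star(\lambda)$ is compact. Then the models of any free set share a correct answer, and $\bar T(\mu)=T^*(\mu)$.*
3. *$\bar T(\mu)<\infty$ if and only if $U\cap\mathcal M$ is free for some neighbourhood $U$ of $\mu$.*

**Examples.** The first two examples have one Gaussian arm of unit variance.

*Mean estimation is not regular.* Let $\neg\mathcal B_\rho(x)$ be the set of models with no correct answer within distance $\rho$ of $x$. Assumption 3 of Poiani et al. (2026a) requires, for each small $\epsilon>0$, a $\rho>0$ such that
$$D(\mu,\omega,\neg\mathcal B_\rho(x))\le D(\mu,\omega,\neg x)+\epsilon\quad\text{for all }\mu,\omega,x.$$
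Take $\mathcal M=\mathcal X=[0,1]$ and $\mathcal X^\star(\lambda)=\{x\in\mathcal X:|x-\lambda|\le1/4\}$. Let $\mu=1$ and $x=3/4-\min\{\rho,1/4\}$. The answer $x$ is wrong for $\mu$, so the right side equals $\epsilon$. The answer $3/4$ is within $\rho$ of $x$ and is correct for all $\lambda\ge1/2$, so the left side is at least $1/8$.

The assumption therefore fails, although the correspondence is continuous. In particular, Theorem 1 of that paper, which derives the assumption from continuity, does not hold as stated. Our results show that $T^*$ is nevertheless the right constant here.

*The time $T^\ast$ can be beaten.* Let $\mathcal M=\mathcal X=\mathbb R$ and $\mathcal X^\star(\lambda)=\{x:0<|x-\lambda|\le1\}$. The distance from $\mu$ to $\neg x$ is at most $1/2$, with equality at $x=\mu\pm1/2$. Thus $T^*(\mu)=8$. Every interval of length less than $2$ is free: draw the answer uniformly from a short interval around its midpoint. No set of diameter more than $2$ is free. Thus $\bar T(\mu)=2$.

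If we also require $x-\lambda$ to be irrational, every $\neg x$ is dense. Then $T^*(\mu)=\infty$, while $\bar T(\mu)=2$ still holds.

*Piecewise convex problems.* Call a problem *piecewise convex* if $\mathcal X\subseteq\mathbb R^p$ is a union of Borel sets $\mathcal X_1,\dots,\mathcal X_J$ and every $\mathcal X^\star(\lambda)\cap\mathcal X_i$ is compact and convex, possibly empty. Here $\bar T=T^*$. The class is closed under products and contains:

- all finite-answer problems;
- $\epsilon$-estimation of an arbitrary function $\mathcal M\to\mathbb R^p$, with $\mathcal X$ closed and convex;
- finding strategies with duality gap at most $\epsilon$ in a zero-sum matrix game.

### 3.2 Sample Complexity Lower Bound

**Theorem 1 (Lower Bound).** *For every problem, every $\mu\in\mathcal M$ and every family of $\delta$-correct algorithms,*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{L}\ge\bar T(\mu).$$
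*If the problem is piecewise convex and $\bar T(\mu)<\infty$, then $\mathbb E_\mu[\tau]\ge\bar T(\mu)L-O(\sqrt L)$.*

The proof, in Appendix C, does not cover the answer space. An algorithm that stops after $O(L)$ pulls has only polynomially many possible count vectors, so one of them is fairly likely. Conditioned on that vector, the output is a random answer. Its error is exponentially small on a whole divergence ball around $\mu$, and this makes the ball free.

## 4 ON ARBITRARY PURE EXPLORATION PROBLEMS

The divergence may be discontinuous in the answer, but its supremum over answers is well behaved. To handle unbounded model classes, we regularize it at the boundary of the orthant:
$$F(\mu,n)=\inf_{\epsilon>0}F_0(\mu,n+\epsilon\mathbf 1).$$

**Lemma 1 (Continuity).** *Either $\bar D\equiv\infty$ on $\Theta^K$, or $\bar D$ is finite everywhere and the following hold.*

1. *$F(\mu,\cdot)$ is nondecreasing and positively homogeneous. It equals $F_0(\mu,\cdot)$ on positive vectors, and $\max_{\omega\in\Delta_K}F(\mu,\omega)=\bar D(\mu)$.*
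2. *$F$ is continuous on $\Theta^K\times\Delta_K$, and $\bar D$ is continuous.*
3. *For each compact interval $I\subset\Theta$ there is $C>0$ such that, for all $\mu,\nu\in I^K$, all $S$ and all $\omega\in\Delta_S$,*
$$|F(\nu,\omega)-F(\mu,\omega)|\le C\|\nu-\mu\|_S.\tag{1}$$

If $\bar D\equiv\infty$, all our algorithms simply pull the arms in turn. In describing sampling rules, we therefore assume that $\bar D$ is finite.

### 4.1 Sparsest Optimal Allocations

Let $\Omega_r(\mu)=\{\omega\in\Delta_K:F(\mu,\omega)\ge\bar D(\mu)-r\}$. These sets are nonempty and compact, but need not be convex. By (1), for $\mu,\nu\in I^K$,
$$2C\|\nu-\mu\|_\infty\le\eta\quad\Longrightarrow\quad\Omega_0(\mu)\subseteq\Omega_\eta(\nu)\subseteq\Omega_{2\eta}(\mu).\tag{2}$$

Suppose we estimate $\mu$ from $m$ pulls per arm and then commit to an allocation. We lose about $m$ samples on arms that turn out to be useless, and about $L/\sqrt m$ through the estimation error. The best balance is $L^{2/3}$. To do better, we look for a set of arms that will all be needed in linear amounts.

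**Lemma 2 (Sparsest supports).** *For every $\mu$ there are $r_0,\alpha_0>0$ with the following property. Let $\Omega_0(\mu)\subseteq\Omega\subseteq\Omega_{r_0}(\mu)$, and let $S$ be a set of minimum size with $\Omega\cap\Delta_S\ne\emptyset$. Then $\Delta_S$ meets $\Omega_0(\mu)$, and $\omega_k\ge\alpha_0$ for all $\omega\in\Omega\cap\Delta_S$ and all $k\in S$.*

## 5 AN OPTIMAL FRAMEWORK

### 5.1 Sticky-Support

We may assume $L\ge1$, by decreasing $\delta$ if necessary. Put
$$\beta_t=\Big(1+\frac1L\Big)\Big(L+\log\big(4t^{K+1}(2L+1)^K\big)\Big)=L+O(\log(2L)+\log t).$$

> **Algorithm 1: Sticky-Support.** Let $m_0=\lceil\sqrt L\rceil$ and $\eta=L^{-1/8}$.
>
> **Sampling Rule**
>
> 1. *Pilot.* Pull each arm $m_0$ times, and call the empirical means $\mu^0$. Let $\Omega=\Omega_\eta(\mu^0)$. Choose $S$ of minimum size with $\Omega\cap\Delta_S\ne\emptyset$.
> 2. *Refinement.* Let $\alpha=\min\{\omega_k:\omega\in\Omega\cap\Delta_S,\ k\in S\}$ and $m_1=\lfloor\alpha L/(\bar D(\mu^0)+\eta)\rfloor$. Pull each arm of $S$ until it has at least $m_1$ samples, and call the empirical means $\mu^1$. Let $\hat\omega$ maximize $F(\mu^1,\cdot)$ over $\Omega\cap\Delta_S$.
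> 3. *Commitment.* In rounds $s=1,\dots,\lceil L^2\rceil$, pull each arm $k$ until $N_k\ge s\hat\omega_k$.
> 4. *Fallback.* From then on, pull a least-sampled arm. Jump here if $\mu^0$ or $\mu^1$ is outside $\Theta^K$.
>
> **Stopping Rule.** Stop at the first $t$ at which every arm has been pulled, $\hat\mu(t)\in\Theta^K$, and $F_0(\hat\mu(t),N(t))>\beta_t$.
>
> **Recommendation Rule.** Choose a free $A$ with $D(\hat\mu(t),N(t),\mathcal M\setminus A)>\beta_t$. Draw $\hat x$ from a $\pi$ with $\operatorname{err}(\pi,\lambda)\le\delta/2$ for all $\lambda\in A$.

Ties in the sampling rule are broken lexicographically, which gives Borel choices because $F$ is continuous. When the sets of correct answers are compact, Proposition 1 lets us take $\pi$ to be a point mass, so no randomization is needed.

The *two-stage variant* takes $m_0=\lceil L^{2/3}\rceil$, omits the refinement, and lets $\hat\omega$ maximize $F(\mu^0,\cdot)$ over $\Delta_K$.

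**Theorem 2 (Main result).** *For every problem, Sticky-Support is $\delta$-correct. At every $\mu\in\mathcal M$ with $\bar T(\mu)<\infty$, it satisfies*
$$\mathbb E_\mu[\tau]\le\bar T(\mu)L+O(\sqrt L).$$
*The two-stage variant is also $\delta$-correct. On every compact $\mathcal K\subseteq\mathcal M$ on which $\bar T$ is finite, it satisfies*
$$\sup_{\mu\in\mathcal K}\big(\mathbb E_\mu[\tau]-\bar T(\mu)L\big)\le O(L^{2/3}).$$

Together with Theorem 1, this gives $\mathbb E_\mu[\tau]/L\to\bar T(\mu)$ at every instance of every problem, and no algorithm has a smaller limit at any instance.

**Proof Sketch of Theorem 2.** The pilot is accurate enough for Lemma 2 to apply. Hence $S$ supports an exactly optimal allocation, and $m_1$ has order $L$. The refinement wastes nothing, because every candidate allocation needs those samples anyway. It estimates the means in $S$ to accuracy $L^{-1/2}$, and by (1) the other means are irrelevant on $\Delta_S$. So $\hat\omega$ is optimal up to $O(L^{-1/2})$, which costs $O(\sqrt L)$ samples. The full proof is in Appendix D.

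### 5.2 Optimality of the Remainders

**Theorem 3.** *For Gaussian arms of unit variance and all sufficiently small $\delta$, every $\delta$-correct algorithm satisfies the following.*

1. *Let $K=1$, $\mathcal M=\mathcal X=\mathbb R$ and $\mathcal X^\star(\lambda)=[\,|\lambda|-\frac12,\,|\lambda|+\frac12\,]$. Then $\bar T(0)=2$ and $\mathbb E_0[\tau]\ge2L+\frac12\sqrt L$.*
2. *Let $K=2$, $\mathcal M=\{\lambda:\max_k\lambda_k>0\}$, $\mathcal X=\{1,2\}$ and $\mathcal X^\star(\lambda)=\{k:\lambda_k>0\}$. Then*
$$\sup_{\mu\in[1,2]^2}\big(\mathbb E_\mu[\tau]-\bar T(\mu)L\big)\ge\tfrac19L^{2/3}.$$

The mechanism in part 1, two equally close alternatives, is known from multihypothesis testing (Dragalin, Tartakovsky and Veeravalli, 2000). Part 2 shows that the $O(\sqrt L)$ bound of Theorem 2 cannot be made locally uniform.

### 5.3 Sampling Without Knowledge of $\delta$

The sampling rule of Poiani et al. (2026a) does not use $\delta$, and this feature can be kept at first order. For $\mathcal X\subset\mathbb R$, they obtain convergence by selecting the smallest plausible answer. We apply that rule to allocations, ordered along a space-filling curve.

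Fix a continuous surjection $\gamma:[0,1]\to\Delta_K$, and set
$$y_t=\min\{y:\gamma(y)\in\Omega_{t^{-1/8}}(\hat\mu(t))\},\qquad\omega(t)=\gamma(y_t).$$
Let $\omega(t)$ be uniform if $\hat\mu(t)$ is undefined or outside $\Theta^K$.

**Theorem 4.** *Apply the C-tracking rule of Garivier and Kaufmann (2016) to the weights $\omega(t)$, and stop and recommend as in Algorithm 1. The resulting algorithm is $\delta$-correct, and $\mathbb E_\mu[\tau]/L\to\bar T(\mu)$ for every $\mu\in\mathcal M$.*

Uniform sampling, with a slightly different stopping rule, settles learnability even when $\bar T(\mu)=\infty$.

**Proposition 2 (Learnability).** *For $\mu\in\mathcal M$, the following are equivalent.*

1. *For every $\delta$, some $\delta$-correct algorithm stops almost surely under $\mu$.*
2. *The infimum of $\operatorname{risk}(U\cap\mathcal M)$ over neighbourhoods $U$ of $\mu$ is zero.*

*For each $\delta$, a single $\delta$-correct algorithm has finite expected stopping time at all such $\mu$.*

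## 6 FUTURE WORK

Our algorithms optimize the nonconcave function $F$, and we make no claim of computational efficiency. Our remainder bounds are asymptotic, and the best coefficient of $\sqrt L$ is not identified. The second-order lower bound is proved only for piecewise convex problems. It would also be useful to know which remainders are attainable by sampling rules that do not use $\delta$.

---

# Supplementary Material

## A Helper Lemmas

Given $\mu$, fix $h>0$ and a compact interval $I\subset\Theta$ containing every $[\mu_k-h,\mu_k+h]$. Let $\sigma^2$ be the largest variance at a mean in $I$. The constants $B$ below and $C$ in (1) refer to this $I$.

The $i$-th pull of arm $k$ returns $Y_{k,i}$, and these variables are independent. Let $\hat\mu_{k,j}$ be the average of the first $j$ of them, and put
$$M_k(j)=\sum_{i\le j}(Y_{k,i}-\mu_k),\qquad \xi_m=\max_k\sup_{j\ge m}|\hat\mu_{k,j}-\mu_k|.$$

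**Lemma 3.** *For every compact interval $I\subset\Theta$ there is $B\ge1$ such that, for all $u,u'\in I$ and $v\in\Theta$,*
$$|\phi(u)-\phi(v)|\le B(1+d(u,v)),\qquad 1+d(u',v)\le e^{B|u-u'|}(1+d(u,v)).$$

*Proof.* Choose $c>0$ with $u\pm c\in\Theta$ for all $u\in I$. The three-point identity for $d$ gives
$$0\le d(u\pm c,v)=d(u\pm c,u)+d(u,v)\pm c(\phi(u)-\phi(v)).$$
Since $d(u\pm c,u)$ is bounded on $I$, the first inequality follows. As $\partial_ud(u,v)=\phi(u)-\phi(v)$, it says that $u\mapsto\log(1+d(u,v))$ is $B$-Lipschitz on $I$. This is the second inequality. ∎

**Lemma 4.** *For $m\ge1$ and $0<u\le h$,*
$$\mathbb E_\mu[\xi_m]\le\frac{2K\sigma}{\sqrt m},\qquad \mathbb P_\mu(\xi_m>u)\le2Ke^{-mu^2/(2\sigma^2)}.$$

*Proof.* Each $(\hat\mu_{k,j})_{j\ge m}$ is a reverse martingale, so Doob's $L^2$ inequality gives the first bound. The maximal inequality for its exponential, with the Chernoff choice of exponent, gives
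$$\mathbb P_\mu\Big(\sup_{j\ge m}\pm(\hat\mu_{k,j}-\mu_k)>u\Big)\le e^{-m\,d(\mu_k\pm u,\mu_k)}.$$
Finally $d(\mu_k\pm u,\mu_k)\ge u^2/(2\sigma^2)$, because the second derivative of $d(\cdot,\mu_k)$ is the reciprocal of the variance. ∎

## B Free Sets and Continuity Results

**Proof of Proposition 1.** Part 1 holds because $\mathcal M\setminus\neg x$ is free for every $x$.

For part 2, let $A$ be free and let $\lambda^1,\dots,\lambda^j\in A$. Some $\pi$ has error below $1/j$ at each of them, so their sets of correct answers intersect. By compactness, some $x$ is correct throughout $A$. Then $\neg x\subseteq\mathcal M\setminus A$, and hence $F_0(\mu,n)=\sup_xD(\mu,n,\neg x)$.

For part 3, suppose $U\cap\mathcal M$ is free. The function $d(u,\cdot)$ increases strictly as one moves away from $u$, so $D(\mu,\mathbf 1/K,\mathcal M\setminus U)>0$. Conversely, suppose $D(\mu,\omega,\mathcal M\setminus A)\ge c>0$ with $A$ free. Then $A$ contains every $\lambda\in\mathcal M$ with $\sum_k\omega_kd(\mu_k,\lambda_k)<c$, and subsets of free sets are free. ∎

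**Proof of Lemma 1.** Let $\mu,\nu\in I^K$ and $n'_k=n_ke^{B|\mu_k-\nu_k|}$. By Lemma 3, for every $\Lambda$,
$$|n|+D(\nu,n,\Lambda)\le|n'|+D(\mu,n',\Lambda).\tag{3}$$
Hence $1+\bar D(\nu)\le e^{B\|\mu-\nu\|_\infty}(1+\bar D(\mu))$. So $\bar D$ is either infinite everywhere, or finite and continuous everywhere. Assume the latter.

*Part 1.* Monotonicity and homogeneity pass from $D$ to $F_0$ and $F$. For positive $n$, we have $n+\epsilon\mathbf 1\le(1+\epsilon/\min_kn_k)\,n$, which gives $F=F_0$ at $n$. For $\omega\in\Delta_K$,
$$F_0(\mu,\omega)\le F_0(\mu,\omega+\epsilon\mathbf 1)\le(1+K\epsilon)\bar D(\mu).$$
Thus $\sup_{\Delta_K}F(\mu,\cdot)=\bar D(\mu)$. Part 2 will show that the supremum is attained.

*Part 3.* Let $\omega\in\Delta_S$ and $n=\omega+\epsilon\mathbf 1$. Then
$$n'\le e^{B\|\mu-\nu\|_S}\,\omega+e^{B\|\mu-\nu\|_\infty}\,\epsilon\mathbf 1.$$
In (3), take the supremum over complements of free sets and let $\epsilon\downarrow0$. This gives
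$$1+F(\nu,\omega)\le e^{B\|\mu-\nu\|_S}(1+F(\mu,\omega)).$$
The same holds with $\mu$ and $\nu$ exchanged, and $F$ is bounded on $I^K\times\Delta_K$. This proves (1).

*Part 2.* Fix $\epsilon\in(0,1)$. Every $\omega'\in\Delta_K$ close enough to $\omega$ satisfies $(1-\epsilon)\omega\le\omega'\le\omega+\epsilon\mathbf 1$. Therefore
$$(1-\epsilon)F(\mu,\omega)\le F(\mu,\omega')\le F_0(\mu,\omega+\epsilon\mathbf 1).$$
Both bounds tend to $F(\mu,\omega)$ as $\epsilon\downarrow0$. So $F$ is continuous in $\omega$, and (1) gives joint continuity. ∎

**Proof of Lemma 2.** Consider the finitely many numbers $\bar D(\mu)-\max_{\Delta_R}F(\mu,\cdot)$, for nonempty $R\subseteq[K]$. Choose $r_0>0$ smaller than all the positive ones. A face then meets $\Omega_{r_0}(\mu)$ if and only if it meets $\Omega_0(\mu)$, and hence if and only if it meets $\Omega$.

So $\Delta_S$ meets $\Omega_0(\mu)$, and by minimality no proper face of $\Delta_S$ meets $\Omega_{r_0}(\mu)$. The function $\min_{k\in S}\omega_k$ is therefore positive on the compact set $\Omega_{r_0}(\mu)\cap\Delta_S$, and has a positive minimum there. Let $\alpha_0$ be the least of these minima over the finitely many possible $S$. ∎

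## C Proof of the Lower Bound

Fix $\mu\in\mathcal M$ and a $\delta$-correct algorithm. On $\{\tau<\infty\}$ define $Z=\lceil\sum_k|M_k(N_k(\tau))|\rceil$. By Doob's inequality, for every $H$,
$$\mathbb E_\mu\big[Z\,1\{\tau\le H\}\big]\le1+2K\sigma\sqrt H.\tag{4}$$
We call the events $\mathcal E_{n,z}=\{\tau<\infty,\ N(\tau)=n,\ Z=z\}$ *cells*.

**Lemma 5 (Change of Measure).** *Suppose $\mathbb P_\mu(\mathcal E_{n,z})>0$, and let $\pi$ be the law of $\hat x$ under $\mathbb P_\mu$ given this cell. For all $\lambda\in\mathcal M$,*
$$\operatorname{err}(\pi,\lambda)\le\frac{1}{\mathbb P_\mu(\mathcal E_{n,z})}\exp\Big(-L+Bz+\sum_k(n_k+Bz)\,d(\mu_k,\lambda_k)\Big).$$

*Proof.* On the cell, the log-likelihood ratio of $\mu$ against $\lambda$ is
$$\sum_k\big[n_kd(\mu_k,\lambda_k)+(\phi(\mu_k)-\phi(\lambda_k))M_k(n_k)\big].$$
By Lemma 3, this is at most $\ell=Bz+\sum_k(n_k+Bz)d(\mu_k,\lambda_k)$. Hence
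$$\delta\ge\mathbb P_\lambda\big(\mathcal E_{n,z},\ \hat x\notin\mathcal X^\star(\lambda)\big)\ge e^{-\ell}\,\mathbb P_\mu(\mathcal E_{n,z})\operatorname{err}(\pi,\lambda).\qquad∎$$

**Lemma 6.** *Let the problem be piecewise convex. For an integer $H\ge1$, put $r_H=(K+2)\log(H+1)+\log(2J(p+1))$. Outside an event of $\mathbb P_\mu$-probability at most $1/(H+1)$, if $\tau\le H$ and $Z\le H$, then*
$$F_0(\mu,N(\tau)+BZ\mathbf 1)\ge L-BZ-r_H.$$

*Proof.* Let $q=1/(J(p+1))$. We first show that $\operatorname{risk}(A)<q$ implies that $A$ is free. Take $\pi$ with error below $q$ on $A$, and take $i$ with $\pi(\mathcal X_i)\ge1/J$. By a union bound, any $p+1$ or fewer of the sets $\mathcal X^\star(\lambda)\cap\mathcal X_i$, $\lambda\in A$, intersect. Helly's theorem says that a family of compact convex subsets of $\mathbb R^p$ with this property has a common point. So $A$ is free.

At most $(H+1)^{K+1}$ cells have $|n|\le H$ and $z\le H$. The exceptional event is the union of those with probability below $(H+1)^{-K-2}$. For any of the others, Lemma 5 shows that
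$$A=\Big\{\lambda\in\mathcal M:\sum_k(n_k+Bz)d(\mu_k,\lambda_k)\le L-Bz-r_H\Big\}$$
has risk at most $q/2$. It is therefore free, and the claim follows from the definition of $F_0$. ∎

**Proof of Theorem 1.** *First claim.* Suppose $\mathbb E_\mu[\tau]\le c'L$ along a sequence $\delta\to0$, where $0<c'<c<\infty$. It suffices to show that $\bar T(\mu)\le c$.

By Markov's inequality and (4),
$$\mathbb P_\mu(\tau\le cL,\ Z\le L^{3/4})\ge1-c'/c-o(1).$$
This event is a union of polynomially many cells. So one of them, $\mathcal E_{n,z}$, has probability $e^{-o(L)}$. Pass to a subsequence along which $n/L\to w$, where $|w|\le c$.

Fix $\epsilon\in(0,1)$, and let
$$A=\Big\{\lambda\in\mathcal M:\sum_k(w_k+\epsilon)\,d(\mu_k,\lambda_k)\le1-\epsilon\Big\}.$$
Eventually $n_k+Bz\le L(w_k+\epsilon)$ for all $k$. Lemma 5 then gives $\operatorname{risk}(A)\le e^{-\epsilon L+o(L)}$. Since $A$ does not depend on $\delta$, it is free. Therefore
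$$1-\epsilon\le D(\mu,w+\epsilon\mathbf 1,\mathcal M\setminus A)\le(c+K\epsilon)\bar D(\mu).$$
Letting $\epsilon\downarrow0$ gives $\bar T(\mu)\le c$.

*Second claim.* We may assume $\bar T=\bar T(\mu)>0$. Let $H=\lceil\bar TL\rceil$. Outside the exceptional event of Lemma 6,
$$\tau\ge\bar T(L-r_H)-(K+\bar T)BZ\,1\{\tau\le H\}.$$
This is immediate if $\tau>H$ or $Z>H$. Otherwise it follows from Lemma 6 and the bound $F_0(\mu,w)\le|w|/\bar T$. The right side never exceeds $H$, so the exceptional event costs at most $1$ in expectation. Taking expectations and using (4) completes the proof. ∎

## D Algorithm Analysis

In this section we let the sampling rule continue after $\tau$. Once $\mu\in\mathcal M$ is fixed, we write $\bar D=\bar D(\mu)$ and $\bar T=\bar T(\mu)$.

### D.1 Correctness and Uniform Sampling

**Lemma 7 (Correctness).** *With any sampling rule, the stopping and recommendation rules of Algorithm 1 can be implemented measurably and are $\delta$-correct.*

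*Proof.* Fix a count vector $n$. By (3), the sets $\{\nu\in\Theta^K:D(\nu,n,\mathcal M\setminus A)>\beta_{|n|}\}$, for $A$ free, are open. Countably many of them cover their union. Choosing the first that contains $\hat\mu(t)$, with a fixed $\pi$ for each, gives a measurable rule.

Let $W_{k,j}=j\,d(\hat\mu_{k,j},\mu_k)$ if $\hat\mu_{k,j}\in\Theta$, and let $W_{k,j}=0$ otherwise. Chernoff's bound gives $\mathbb P_\mu(W_{k,j}>z)\le2e^{-z}$. With $a=L/(L+1)$, integrating this tail gives
$$\mathbb E_\mu[e^{aW_{k,j}}]\le1+\frac{2a}{1-a}=2L+1.$$
By independence across arms, for each positive integer vector $n$ with $|n|=t$,
$$\mathbb P_\mu\Big(\sum_kW_{k,n_k}>\beta_t\Big)\le(2L+1)^Ke^{-a\beta_t}=\frac{\delta}{4t^{K+1}}.$$
There are at most $t^{K-1}$ such vectors. So with probability at least $1-\delta/2$, none of these events occurs for any $t$.

If the algorithm stops and selects $A$ with $\mu\notin A$, then one of them occurs. If $\mu\in A$, the final draw is wrong with conditional probability at most $\delta/2$. ∎

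**Lemma 8 (Uniform sampling).** *Let $\bar D>0$. Put $u_0=\min\{h,\bar D/(2C)\}$, or $u_0=h$ if $\bar D=\infty$. Suppose that every arm has exactly $j$ samples at time $Kj$, and that $j\bar D/2>\beta_{Kj}$. Then*
$$\mathbb P_\mu(\tau>Kj)\le2Ke^{-ju_0^2/(2\sigma^2)}.$$

*Proof.* On $\{\xi_j\le u_0\}$, the estimate $\nu=\hat\mu(Kj)$ lies in $I^K$ and $\bar D(\nu)\ge\bar D/2$. Since $\mathbf 1\ge\omega$ for all $\omega\in\Delta_K$, we get $F_0(\nu,j\mathbf 1)\ge j\bar D(\nu)>\beta_{Kj}$. Now apply Lemma 4. ∎

If $\bar D=\infty$, Lemma 8 gives $\mathbb E_\mu[\tau]=O(1)$, uniformly on compact sets. This proves Theorems 2 and 4 in that case. If $\bar D=0$, Theorem 4 follows from Theorem 1. In the next two proofs we therefore assume $0<\bar D<\infty$.

### D.2 Proof of Theorem 2

Correctness is Lemma 7. Let $G=\{\xi_{m_0}\le L^{-1/6}\}$. All statements below hold for $L$ above a deterministic threshold. By Lemma 4,
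$$\mathbb P_\mu(G^c)\le2K\exp\big(-L^{1/6}/(2\sigma^2)\big).$$

*Step 1: the bad event.* Let $j_0=\lceil L^2\rceil$. Since $m_1\le L/\eta\le L^2$, no arm has more than $j_0$ samples when the fallback starts. So for each $j\ge j_0$, every arm has exactly $j$ samples at time $Kj$. Also $j\bar D/2>\beta_{Kj}$ for all $j\ge j_0$. By Lemma 8,
$$\mathbb E_\mu[\tau1_{G^c}]\le Kj_0\,\mathbb P_\mu(G^c)+K\sum_{j\ge j_0}\mathbb P_\mu(\tau>Kj)=o(1).$$

*Step 2: the support.* In Steps 2–4 we work on $G$. Every estimate from the end of the pilot onward lies in $I^K$. Since $2CL^{-1/6}\le\eta\le r_0/2$, implication (2) shows that Lemma 2 applies to $\Omega$. Thus $\alpha\ge\alpha_0$, and there is
$$\omega^*\in\Omega_0(\mu)\cap\Delta_S\subseteq\Omega\cap\Delta_S.$$
Moreover $\bar D\le\bar D(\mu^0)+\eta\le\bar D+2\eta$. With the deterministic integer $m=\lceil\alpha_0\bar TL/2\rceil$, we obtain
$$m_0\le m\le m_1\le\bar TL\,\hat\omega_k\qquad\text{for all }k\in S.\tag{5}$$

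*Step 3: the allocation.* Let $\nu$ be any estimate from the end of the refinement onward. By (5), both $\|\nu-\mu\|_S$ and $\|\mu^1-\mu\|_S$ are at most $\xi_m$. By (1) and the choice of $\hat\omega$,
$$F(\nu,\hat\omega)\ge F(\mu^1,\hat\omega)-2C\xi_m\ge F(\mu^1,\omega^*)-2C\xi_m\ge\bar D-3C\xi_m.\tag{6}$$
Here $3C\xi_m\le3CL^{-1/6}\le\bar D/2$.

*Step 4: stopping.* Let $\beta=\beta_{j_0}=L+O(\log L)$, and put
$$s=\Big\lfloor\frac{\beta}{\bar D-3C\xi_m}\Big\rfloor+1.$$
Then $\bar TL\le s\le2\bar T\beta+1$, so $s+Km_0\le j_0$. Let $t$ be the time at the end of round $s$ of the commitment phase. We have
$$N_k(t)=\max\{m_0,\ m_11\{k\in S\},\ \lceil s\hat\omega_k\rceil\}.$$
By (5), $s\hat\omega_k\le N_k(t)\le s\hat\omega_k+m_0$. Hence $t\le s+Km_0\le j_0$. By Lemma 1 and (6),
$$F_0(\hat\mu(t),N(t))\ge s\,F(\hat\mu(t),\hat\omega)>\beta\ge\beta_t.$$
So $\tau\le t$. Using $1/(1-y)\le1+2y$ for $0\le y\le1/2$, we conclude that on $G$,
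$$\tau\le Km_0+1+\bar T\beta\,(1+6C\bar T\xi_m).$$

*Step 5: expectation.* Lemma 4 and Step 1 give
$$\mathbb E_\mu[\tau]\le\bar TL+O\big(m_0+\log L+L/\sqrt m\big).\tag{7}$$
Since $m_0=\lceil\sqrt L\rceil$ and $m$ has order $L$, the remainder is $O(\sqrt L)$.

*The two-stage variant.* Omit Step 2. Take $S=[K]$, $\mu^1=\mu^0$, $m_1=0$, $m=m_0$, and any $\omega^*\in\Omega_0(\mu)$. The two consequences of (5) used above are then immediate: the estimation errors are at most $\xi_m$, and $N_k(t)\le s\hat\omega_k+m_0$. So (7) holds, with remainder $O(L^{2/3})$.

The constants and the threshold on $L$ now depend only on $K,h,\sigma,C$ and on positive upper and lower bounds for $\bar D(\mu)$. By compactness and continuity, all of these can be chosen uniformly over $\mathcal K$. ∎

### D.3 Proof of Theorem 4

Correctness and the lower bound are Lemma 7 and Theorem 1. For the upper bound we use Lemma 7 of Garivier and Kaufmann (2016): C-tracking of weights $\omega(s)\in\Delta_K$ guarantees, for all $k$ and $t\ge1$,
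$$N_k(t)\ge\sqrt{t+K^2}-2K,\qquad\Big|N_k(t)-\sum_{s=0}^{t-1}\omega_k(s)\Big|\le K(1+\sqrt t).$$

Let $y(r)=\min\gamma^{-1}(\Omega_r(\mu))$. As $r\downarrow0$, $y(r)$ increases to a limit that is at most $y(0)$. By continuity this limit lies in $\gamma^{-1}(\Omega_0(\mu))$, so it equals $y(0)$.

Let $G_t$ be the event that $\xi_{\lceil\sqrt s/2\rceil}\le s^{-1/6}$ for all integers $s\ge\sqrt t$. Lemma 4 gives $\sum_t\mathbb P_\mu(G_t^c)<\infty$. For large $t$, on $G_t$, the first tracking bound gives $\|\hat\mu(s)-\mu\|_\infty\le s^{-1/6}$ for all $s\ge\sqrt t$. Then (2) yields
$$y(2s^{-1/8})\le y_s\le y(0).$$
With the second tracking bound, this shows that on $G_t$ the pair $(\hat\mu(t),N(t)/t)$ is within a deterministic $o(1)$ of $(\mu,\gamma(y(0)))$, as $t\to\infty$.

Fix $\epsilon\in(0,\bar D)$. By Lemma 1, for all large $t$ we have $F_0(\hat\mu(t),N(t))\ge t(\bar D-\epsilon)$ on $G_t$. For large $L$, this exceeds $\beta_t$ whenever $t\ge(1+\epsilon)L/(\bar D-\epsilon)$. Thus
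$$\mathbb E_\mu[\tau]\le\frac{(1+\epsilon)L}{\bar D-\epsilon}+1+\sum_t\mathbb P_\mu(G_t^c).$$
Divide by $L$, let $\delta\to0$, and then let $\epsilon\downarrow0$. ∎

### D.4 Proof of Proposition 2

Assume condition 1, fix $\delta$, and choose $H$ with $\mathbb P_\mu(\tau>H)\le\delta$. Let $\pi$ be the law under $\mu$ of the output, replaced by a fixed answer when $\tau>H$. Let
$$U=\Big\{\lambda\in\Theta^K:H\sum_kd(\mu_k,\lambda_k)<2\delta^2\Big\}.$$
For $\lambda\in U\cap\mathcal M$, Pinsker's inequality bounds by $\delta$ the total variation distance between the first $H$ rounds under $\mu$ and under $\lambda$. Hence $\operatorname{err}(\pi,\lambda)\le3\delta$. As $\delta$ is arbitrary, condition 2 follows.

For the converse, fix $\delta$ and pull the arms in turn. In the definitions of $F_0$ and $\bar D$, and in the recommendation rule, replace free sets by sets of risk below $\delta/2$. The proofs of Lemmas 1, 7 and 8 apply verbatim to this family. If $\mu$ satisfies condition 2, the modified $\bar D(\mu)$ is positive, as in part 3 of Proposition 1. Lemma 8 then applies for all large $j$, so $\mathbb E_\mu[\tau]<\infty$. ∎

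## E Proof of Theorem 3

Both problems are piecewise convex, so $F_0(\mu,n)=\sup_xD(\mu,n,\neg x)$. We may assume that the expected stopping times in question are finite.

**Part 1.** The correct answers at $0$ are the points $x\in[-\frac12,\frac12]$, and for these $\neg x=\{\lambda:|\lambda|>x+\frac12\}$. Hence $\bar T(0)=2$.

Let $\mathcal E=\{\tau<\infty,\ \hat x\in\mathcal X^\star(0)\}$, so that $\mathbb P_0(\mathcal E)\ge1-\delta$. Let $M(t)$ be the sum of the first $t$ observations. For $|\lambda|>1$,
$$\mathbb E_0\big[1_{\mathcal E}\,e^{\lambda M(\tau)-\lambda^2\tau/2}\big]=\mathbb P_\lambda(\mathcal E)\le\delta.$$
Letting $\lambda\to\pm1$ and applying Fatou's lemma gives $\mathbb E_0[1_{\mathcal E}\,e^{|M(\tau)|-\tau/2}]\le2\delta$. Put $n=\lfloor2(L-\log L)\rfloor$. By Markov's inequality, with probability at least $1-\delta-2/L$,
$$\tau\ge n+2|M(\tau)|.\tag{8}$$

Now consider the event that $|M(t)|\ge\sqrt n/2$ for all $t\in[n,n+\sqrt n]$. By Kolmogorov's maximal inequality, its probability tends to $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$. On this event, (8) forces $\tau\ge n+\sqrt n$. Therefore, for large $L$,
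$$\mathbb E_0[\tau]\ge n(1-\delta-2/L)+0.6\sqrt n\ge2L+\tfrac12\sqrt L.$$

**Part 2.** For positive $\mu$, we have $F_0(\mu,n)=\max_kn_k\mu_k^2/2$. Put $\kappa=L^{-1/3}$ and $m=\lfloor L^{2/3}/2\rfloor$. The instances $\mu=(1+\kappa,1)$ and $\mu'=(1,1+\kappa)$ share the value $\bar T=2/(1+\kappa)^2\le2-\kappa$. In particular,
$$\bar TL+m\le2L.\tag{9}$$

Extend the algorithm past its stopping time in any fixed way. The laws of its first $2m$ rounds under $\mu$ and $\mu'$ have KL divergence $m\kappa^2\le1/2$, and hence total variation distance at most $1/2$. Thus
$$\mathbb P_\mu(N_2(2m)\ge m)+\mathbb P_{\mu'}(N_1(2m)\ge m)\ge\tfrac12.$$
By symmetry, assume that $\mathcal E=\{N_2(2m)\ge m\}$ has $\mathbb P_\mu(\mathcal E)\ge1/4$.

Apply Lemma 6 at $\mu$ with $H=\lceil2L\rceil$ and $I=[0,3]$. Let $V=(3BZ+2r_H)1\{\tau\le H\}$. By (4), $\mathbb E_\mu[V]=O(\sqrt L)$, uniformly in $\kappa$. We claim that outside the exceptional event,
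$$\tau\ge\bar TL+m1_{\mathcal E}-2V.\tag{10}$$
If $\tau>H$ or $Z>H$, this follows from (9). Otherwise Lemma 6 gives $N_2(\tau)\ge2L-V$ or $N_1(\tau)\ge\bar TL-V$, and there are three cases.

- If $N_2(\tau)\ge2L-V$, then (10) follows from (9).
- If $N_1(\tau)\ge\bar TL-V$ and $\tau\ge2m$, then $N_2(\tau)\ge m1_{\mathcal E}$. Adding the two counts gives (10).
- If $N_1(\tau)\ge\bar TL-V$ and $\tau<2m$, then $V\ge\bar TL-2m\ge m$ for large $L$. So $\tau\ge\bar TL-V\ge\bar TL+m-2V$.

The right side of (10) never exceeds $H$, so the exceptional event costs at most $1$ in expectation. Hence, for large $L$,
$$\mathbb E_\mu[\tau]\ge\bar TL+\frac m4-O(\sqrt L)\ge\bar TL+\tfrac19L^{2/3}.\qquad∎$$
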